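# A Short Proof of the Limit Theorem for Power Spectral Clustering, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Power spectral clustering replaces the ratio cut problem by its limit as the edge weights are raised to a growing power. Its main theorem, due to Challa, Danda, Daya Sagar and Najman, states that every solution found by minimizing one weight level at a time is a limit of minimizers. In this article, we show that this statement fails on a tree with five vertices, so it cannot be proved at full strength. We prove it, together with the reverse inclusion, whenever two specified eigenvalues of a reduced Laplacian differ. The proof consists of one inequality and a symmetry. It follows that the original statement holds for almost all weights. In the setting of the PRcut algorithm, we determine exactly when it holds. The accompanying theorem, which describes all ratio cut solutions, is proved at full strength from one classical identity.

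**Keywords** Spectral clustering, Γ-convergence, Power watershed, Ratio cut, Repeated eigenvalues.

## 1 Introduction

Spectral clustering groups the vertices of a graph using the first few eigenvectors of its Laplacian [13]. These are costly to compute on large graphs. In [4], raising the edge weights to a power $p\to\infty$ was shown to turn seeded segmentation into a spanning forest computation. In [9], this was developed into a general procedure which treats the weight levels from the heaviest to the lightest. In [3], the authors apply the procedure to spectral clustering and obtain the *Power Ratio cut*, or *PRcut*.

Two theorems are contributed in [3]. The *limit theorem* [3, theorem 2] says that every output of the procedure is a limit of minimizers. The *characterization theorem* [3, theorem 3] lists all solutions of the relaxed ratio cut problem. The argument given for the limit theorem compares a unit vector $\hat x$ with $(1-\epsilon)\hat x$, which violates the constraint. We shall see that the statement itself needs a further hypothesis.

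Related limits are studied in perturbation theory. For two weight levels, they can be obtained from analytic expansions [7, chapter II] or from resolvent convergence [8]. In [12], several scales are handled by Schur complements, and it is noted that a repeated eigenvalue leaves the limiting eigenvectors undetermined at that order.

In this article, the aim is to prove the correct form of the limit theorem using only the spectral theorem and compactness. The contributions are the following.

1. The limit theorem and its reverse inclusion are proved when the reduced Laplacian has no tie at its $m$-th eigenvalue (theorem 1). No expansions, resolvents or induction over the levels are needed.
2. Ties are settled completely in the setting of PRcut (theorem 2). In every setting, the limit theorem is shown to hold for almost all weights (corollary 1).
3. The characterization theorem is proved in full in a few lines (theorem 3).
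4. Counterexamples are given to the unrestricted limit theorem and to the reverse inclusion stated as [3, theorem 1].

The basic ideas are classical. The inequality behind theorem 1 is the usual comparison argument for penalty methods and rescaled Γ-limits [1]. The identity behind theorem 3 is Fan's argument [5] written as an equality. See [10] and [2, lemma 3.1] for closely related proofs. We claim no novelty for that identity. No result of [3] or [9] is used.

Section 2 fixes the notation and section 3 states the results. Section 4 draws the consequence for PRcut, and section 5 presents the counterexamples. The proofs are collected in the appendix.

**Gist of the article:** Only one weight level needs attention. After the cost is divided by the weight of that level, heavier edges become constraints and lighter edges disappear. A single eigenvalue problem remains. If it has no tie, its solution is unique up to rotation. The limits of minimizers and the outputs of the procedure both solve it, and both sets are closed under rotation. Hence they coincide.

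## 2 Background

### 2.1 Spectral Clustering

Let $\mathcal G=(V,E)$ be a graph on $n$ vertices, and let $1\le m\le n$ be the number of clusters. Write
$$\mathcal S=\{H\in\mathbb R^{n\times m}:H^tH=\mathbf I\}.$$
This set is compact. For a Laplacian $L$, the relaxed ratio cut problem is
$$\underset{H\in\mathcal S}{\text{minimize}}\quad Tr(H^tLH).\tag{1}$$
We also use (1) for symmetric matrices of other sizes. Throughout, $Y$ denotes an orthogonal $m\times m$ matrix. The map $H\mapsto HY$, called a *rotation*, preserves both the constraint and the cost.

### 2.2 Power Watershed Framework

Each edge $e$ has a level $i\in\{1,\dots,k\}$ and a residual weight $\omega(e)>0$. The levels carry weights $0<w_1<\dots<w_k$. Let $L_i$ be the Laplacian of the edges of level $i$, weighted by $\omega$. Writing $H_x$ for the row of $H$ at vertex $x$, put
$$Q_i(H)=Tr(H^tL_iH)=\sum_{xy\text{ of level }i}\omega(xy)\,\|H_x-H_y\|^2.\tag{2}$$
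The exponentiated Laplacian and its cost are
$$L^{(p)}=\sum_iw_i^pL_i,\qquad Q^{(p)}=\sum_iw_i^pQ_i.$$

The procedure of [9] computes the nested sets
$$M_{k+1}=\mathcal S,\qquad M_i=\arg\min_{H\in M_{i+1}}Q_i(H),$$
and returns $M_1$.

We write $H_p$ for any minimizer of $Q^{(p)}$ on $\mathcal S$. Let $\Gamma$ be the set of all limits of such minimizers along sequences $p\to\infty$. The sets $\Gamma$ and $M_i$ are nonempty by compactness, and they are closed under rotation.

The limit theorem of [3] is the assertion $M_1\subseteq\Gamma$. It is phrased there in terms of limit points of $X^*$, the union over all $p$ of the sets of minimizers. The set $\Gamma$ lies in the closure of $X^*$, and our counterexample will lie outside even that closure.

## 3 Γ-limit of spectral clustering

Let $\mathcal G_{>i}$ be the graph on $V$ formed by the edges of level greater than $i$.

**Definition 1 (Critical level)** The *critical level* is the least $j\in\{1,\dots,k\}$ for which $\mathcal G_{>j}$ has at least $m$ connected components.

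It exists because $\mathcal G_{>k}$ has no edges. Let $C_1,\dots,C_{n_c}$ be the components of $\mathcal G_{>j}$, and let $N$ have columns $\mathbf 1_{C_s}/\sqrt{|C_s|}$. The *reduced Laplacian* is
$$\overline L=N^tL_jN,$$
with eigenvalues $\mu_1\le\dots\le\mu_{n_c}$. We say that there is a *tie* if $m<n_c$ and $\mu_m=\mu_{m+1}$.

By (2), the nonnegative costs $Q_{j+1},\dots,Q_k$ all vanish at $H\in\mathcal S$ exactly when $H=NZ$ with $Z^tZ=\mathbf I$. Such matrices exist since $m\le n_c$, so they form $M_{j+1}$. Therefore
$$M_j=\{NZ:\ Z\text{ solves (1) for }\overline L\}.\tag{3}$$

**Theorem 1** *(a) We always have $\Gamma\subseteq M_j$.*

*(b) Suppose there is no tie. Let the columns of $A$ be orthonormal eigenvectors of $\overline L$ for $\mu_1,\dots,\mu_m$. Then*
$$\Gamma=M_1=M_j=\{NAY:\ Y\text{ orthogonal}\}.$$

This is the corrected limit theorem. The next three statements describe what happens without its hypothesis, and are not needed for its proof. Denote the eigenvalues of $L^{(p)}$ by $\lambda_1(p)\le\dots\le\lambda_n(p)$.

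**Theorem 2** *Suppose there is a tie, and let $\mu_a,\dots,\mu_b$ be all the eigenvalues of $\overline L$ equal to $\mu_m$. Then $\Gamma=M_j$ if and only if $\lambda_a(p)=\lambda_b(p)$ for arbitrarily large $p$.*

When this condition holds, we say that the tie *persists*. Since $M_1\subseteq M_j$, the limit theorem holds for persistent ties.

One case is immediate. If $\mu_m=0$, the edges of level at least $j$ leave at least $m$ components, which forces $j=1$. Then $M_1$ is the common zero set of the $Q_i$, which is also the set of minimizers of every $Q^{(p)}$. All other ties are exceptional.

**Corollary 1** *Fix the graph, the levels, the $w_i$ and $m$. Then $\Gamma=M_1$ for Lebesgue-almost every $\omega\in(0,\infty)^E$.*

For the values of the cost, no hypothesis is needed.

**Proposition 1** *Every $G\in M_j$, and hence every $G\in M_1$, satisfies $Q^{(p)}(G)\le(1+o(1))\min_{\mathcal S}Q^{(p)}$ as $p\to\infty$.*

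### 3.1 Solutions of the ratio cut problem

Let $L$ be any real symmetric matrix, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. Suppose that $l_1$ eigenvalues are less than $\lambda_m$, and that $l$ are at most $\lambda_m$. Put $A=[e_1,\dots,e_l]$. Let $K$ range over the $l\times m$ matrices
$$K=\begin{bmatrix}\mathbf I_{l_1}&0\\0&X\end{bmatrix},\qquad X^tX=\mathbf I.\tag{4}$$

**Theorem 3** *The minimum of (1) is $\lambda_1+\dots+\lambda_m$. The minimizers are exactly the matrices $AKY$. For each minimizer $H$, the projection $HH^t$ commutes with $L$.*

This contains the characterization theorem of [3].

## 4 Implementation

In [3, section 4], the lightest levels are merged so that the remaining edges leave at least $m$ components. In our notation this means $j=1$, and PRcut returns the matrix $NA$. For the merged levels, theorems 1 and 2 give a complete answer:

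> The limit theorem holds if and only if there is no tie or the tie persists.

PRcut already computes $\mu_1,\dots,\mu_m$, so one further eigenvalue decides whether there is a tie. If there is none, theorem 1 and compactness give $H_pH_p^t\to NAA^tN^t$ for every choice of minimizers. The subspace returned by PRcut is then the limit of the spectral clustering subspaces.

## 5 Examples and Analysis

Both examples have $m=2$ and $\omega\equiv1$.

```
3
 \
  1 ===== 2 ----- 5
 /
4
```

**Fig. 1** A tree on which the limit theorem fails. The edge $\{1,2\}$ is heavy, with Laplacian $B$. The other three edges are light, with Laplacian $C$.

### 5.1 An output which is not a limit

For the tree in figure 1 we have $j=1$ and $L^{(p)}=w_2^p(B+\epsilon C)$, where $\epsilon=(w_1/w_2)^p$. The vectors
$$\frac{\mathbf 1}{\sqrt5},\qquad u=\frac{(0,0,1,-1,0)^t}{\sqrt2},\qquad v=\frac{(0,0,1,1,-2)^t}{\sqrt6},\qquad\frac{(3,3,-2,-2,-2)^t}{\sqrt{30}}$$
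form an orthonormal basis of $\ker B$. In this basis, the quadratic form of $C$ is $diag(0,1,1,5/2)$. By (3) and theorem 3, $M_1$ consists of the matrices
$$[\mathbf 1/\sqrt5,\ x]\,Y,\qquad x\text{ a unit vector in the span of }u,v.\tag{5}$$

Now take any $\epsilon>0$. The vector $v$ is orthogonal to $\mathbf 1$ and has Rayleigh quotient $\epsilon$ for $B+\epsilon C$. It is not an eigenvector, because the first coordinate of $(B+\epsilon C)v$ is nonzero. Hence the second eigenvalue $\lambda$ of $B+\epsilon C$ satisfies $\lambda<\epsilon$.

On the other hand, $(B+\epsilon C)u=\epsilon u$. By theorem 3, every minimizer therefore satisfies $H_p^tu=0$, for every $p$. So $[\mathbf 1/\sqrt5,\ u]$ belongs to $M_1$ but not to the closure of $X^*$. This disproves [3, theorem 2].

### 5.2 A limit which is not an output

Add the edge $\{3,5\}$ at a new lightest level, so that $L_3=B$ and $L_2=C$. Then
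$$L^{(p)}=w_3^p(B+\epsilon C+\delta L_1),\qquad\epsilon=(w_2/w_3)^p,\quad\delta=(w_1/w_3)^p.$$
Now $j=2$ and $M_2$ is the set (5). The set $M_1$ is its subset with $x_3=x_5$, that is, $x=\pm(0,0,1,-2,1)^t/\sqrt6$.

We first estimate $\epsilon-\lambda$, with $\lambda$ as above. Write $\lambda=\epsilon(1-\theta)$, where $0<\theta<1$, and let $y$ be a corresponding eigenvector of $B+\epsilon C$. The equations at the leaves give $y_1=\theta y_3=\theta y_4$ and $y_2=\theta y_5$. The other two equations become
$$\theta(y_3-y_5)=\lambda(2+\theta)y_3=-\lambda(1+\theta)y_5.$$
Since $y\ne0$, we have $y_3\ne y_5$. Solving for $y_3$ and $y_5$ and subtracting gives
$$\epsilon(1-\theta)=\frac{\theta}{2+\theta}+\frac{\theta}{1+\theta}.$$
Thus $\theta\sim\frac23\epsilon$ and $\epsilon-\lambda\sim\frac23\epsilon^2$ as $\epsilon\to0$.

*Suppose $w_1w_3<w_2^2$*, so that $\delta/\epsilon^2\to0$. Compare $H_p$ with a minimizer for $B+\epsilon C$. Since $0\le Q_1\le2$, identity (6) of the appendix gives
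$$(\epsilon-\lambda)\|H_p^tu\|^2\le Tr\big(H_p^t(B+\epsilon C)H_p\big)-\lambda\le2\delta.$$
Hence $H_p^tu\to0$. By theorem 1(a), $\Gamma$ is the subset of (5) with $x=\pm v$. It is disjoint from $M_1$, so the inclusion stated as [3, theorem 1] also fails.

*Suppose $w_1w_3>w_2^2$*, so that $\epsilon^2/\delta\to0$. Comparing $H_p$ with a point of $M_1$ gives $\lambda+\delta Q_1(H_p)\le\epsilon$. Hence $Q_1(H_p)\to0$, and $\Gamma=M_1$.

Weights proportional to $(1,2,3)$ and to $(1,2,5)$ thus give different limits. No procedure which uses only the ordered list $L_1,\dots,L_k$ can compute $\Gamma$ in all cases.

## 6 Conclusion

In the absence of a tie, the limit theorem of power spectral clustering follows from one inequality at the critical level and invariance under rotation. The unrestricted statement is false, but it holds for almost all residual weights. In the setting of PRcut, it fails exactly when there is a tie that does not persist.

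We give no criterion for a tie that does not persist when $j>1$. Section 5.2 shows that the answer then depends on the numerical values of the $w_i$. An efficient way to compute the limit in that case is a question for further work.

## 7 Appendix

### Proof of theorem 3

*Proof* For $H\in\mathcal S$, let $P=HH^t$ be the orthogonal projection onto its column space. We have $\sum_i\|Pe_i\|^2=m$ and $Tr(H^tLH)=\sum_i\lambda_i\|Pe_i\|^2$. Subtracting $\lambda_m$ from every eigenvalue and using $1-\|Pe_i\|^2=\|e_i-Pe_i\|^2$, we obtain
$$Tr(H^tLH)-\sum_{i\le m}\lambda_i=\sum_{i\le l_1}(\lambda_m-\lambda_i)\|e_i-Pe_i\|^2+\sum_{i>l}(\lambda_i-\lambda_m)\|Pe_i\|^2.\tag{6}$$
Every coefficient on the right is positive. So the right side is nonnegative, and it vanishes exactly when the column space of $H$ contains $e_1,\dots,e_{l_1}$ and lies in the span of $e_1,\dots,e_l$.

Completing $e_1,\dots,e_{l_1}$ to an orthonormal basis shows that these spaces are exactly the column spaces of the matrices $AK$. Two orthonormal bases of one space differ by a rotation, so the minimizers are the matrices $AKY$. The columns of $AK$ are eigenvectors of $L$, so $P$ commutes with $L$. ∎

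### Proof of theorem 1

*Proof* (a) Fix $G\in M_j$. All the $Q_i$ are nonnegative, and $Q_i(G)=0$ for $i>j$. Hence
$$Q_j(H_p)+\sum_{i>j}\Big(\frac{w_i}{w_j}\Big)^pQ_i(H_p)\ \le\ \frac{Q^{(p)}(H_p)}{w_j^p}\ \le\ \frac{Q^{(p)}(G)}{w_j^p}\ =\ Q_j(G)+o(1).\tag{7}$$
Let $H_p\to H$ along a sequence $p\to\infty$. The factors $(w_i/w_j)^p$ on the left tend to infinity, so $Q_i(H)=0$ for $i>j$. Also $Q_j(H)\le Q_j(G)$. Thus $H\in M_j$.

(b) Apply theorem 3 to $\overline L$. Without a tie we have $l=m$, so $K$ is orthogonal, and (3) gives $M_j=\{NAY\}$. Any two points of $M_j$ therefore differ by a rotation. Both $\Gamma$ and $M_1$ are nonempty subsets of $M_j$ closed under rotation, so both equal $M_j$. ∎

### Proof of proposition 1

*Proof* By theorem 1(a) and compactness, $Q_j(H_p)\to Q_j(G)$. So both middle terms of (7) tend to $Q_j(G)=\mu_1+\dots+\mu_m$. If $\mu_m>0$, their ratio tends to $1$. If $\mu_m=0$, then $G$ is an exact minimizer, as noted in section 3. ∎

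### Proof of theorem 2

*Proof* Let $f_1(p),\dots,f_n(p)$ be orthonormal eigenvectors for $\lambda_1(p),\dots,\lambda_n(p)$. Choose a sequence $p\to\infty$ along which each $f_s(p)$ converges to some $f_s$. If the tie persists, choose it among the $p$ with $\lambda_a(p)=\lambda_b(p)$.

The proofs of (3) and theorem 1(a) use only $m\le n_c$, and not the minimality of $j$. So they apply, with the same $j$ and $N$, to every number of columns $s\le n_c$. Hence $f_s=Nz_s$, where $[z_1,\dots,z_s]$ solves (1) for $\overline L$ with $s$ columns.

Apply theorem 3 for $s$ and $s-1$ and subtract. This shows that $z_sz_s^t$ commutes with $\overline L$ and that $z_s^t\overline Lz_s=\mu_s$. So $\overline Lz_s=\mu_sz_s$. By (3) and theorem 3,
$$M_j=\{[f_1,\dots,f_b]KY\},\tag{8}$$
where $K$ is as in (4) with $l_1=a-1$ and $l=b$.

*Suppose the tie persists.* Along our sequence, the columns of $[f_1(p),\dots,f_b(p)]K$ are orthonormal eigenvectors for $\lambda_1(p),\dots,\lambda_m(p)$. So $[f_1(p),\dots,f_b(p)]KY$ minimizes $Q^{(p)}$. Taking limits and using (8) gives $M_j\subseteq\Gamma$, and equality follows from theorem 1(a).

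*Suppose the tie does not persist.* Give the $n\times n$ matrices the Frobenius inner product. Let $\Pi_p$ be the orthogonal projection onto the space of matrices that commute with $L^{(p)}$. We claim that $\Pi_p$ has a limit $\Pi$ as $p\to\infty$, without passing to a subsequence.

Call a finite real linear combination of functions $p\mapsto\beta^p$, with $\beta>0$, an *exponential sum*. These form a ring, and a nonzero one is asymptotic to its leading term (a standard observation, cf. [6]). So a nonzero exponential sum has no large zeros, and a bounded quotient of two converges.

The linear map $T\mapsto L^{(p)}T-TL^{(p)}$ has a matrix whose entries are exponential sums. If it is identically zero, the claim is trivial. Otherwise, take a largest minor that is not identically zero, and let $R$ consist of the full rows that meet it. For large $p$ these rows form a basis of the row space, so
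$$\Pi_p=\mathbf I-R^t(RR^t)^{-1}R.$$
The entries are quotients of exponential sums and are bounded by $1$ in absolute value. This proves the claim.

Now let $H\in\Gamma$ and $P=HH^t$. By theorem 3, $\Pi_p$ fixes $H_pH_p^t$, so $\Pi P=P$. The matrix $\Pi_pP$ commutes with $L^{(p)}$, and $\lambda_a(p)\ne\lambda_b(p)$ for large $p$. Hence
$$f_a(p)^t\,(\Pi_pP)\,f_b(p)=0.$$
Taking the limit along our sequence gives $f_a^tHH^tf_b=0$ for every $H\in\Gamma$.

Finally, $a\le m<b$. Replace the column $f_a$ of $[f_1,\dots,f_m]$ by $(f_a+f_b)/\sqrt2$. The resulting matrix $H$ lies in $M_j$ by (8), and it has $f_a^tHH^tf_b=1/2$. So $\Gamma\ne M_j$. ∎

### Proof of corollary 1

Generic simplicity of the spectrum of ordinary Laplacians is studied in [11]. For $\overline L$ we use the standard discriminant argument.

*Proof* Neither $j$ nor $N$ depends on $\omega$. We have $\overline L=\sum_e\omega(e)g_eg_e^t$, where $e=xy$ ranges over the edges of level $j$ and $g_e=N^t(\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}})$. Let $r$ be the dimension of the span of the $g_e$. If $r=0$, then $\mu_m=0$, a case settled in section 3. Otherwise, the characteristic polynomial of $\overline L$ is $\xi^{n_c-r}q(\xi)$, with $q$ monic of degree $r$. The discriminant of $q$ is a polynomial in $\omega$.

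To see that this polynomial is nonzero, choose $r$ independent vectors $g_e$. Their Gram matrix $S$ has eigenvalues in some interval $[\alpha,\beta]$ with $\alpha>0$. Give these edges weights $\tau,\dots,\tau^r$, and give the others weight $0$. The roots of $q$ are then the eigenvalues of $D^{1/2}SD^{1/2}$, where $D=diag(\tau,\dots,\tau^r)$. For $0<\tau<\alpha/\beta$, the min-max principle places the $i$-th largest root in $[\alpha\tau^i,\beta\tau^i]$. These intervals are disjoint, so the roots are distinct.

The discriminant therefore vanishes only on a null set. Off that set, either $\mu_m=0$ or $\mu_m$ is simple. In the second case theorem 1(b) applies, so in both cases $\Gamma=M_1$. ∎
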